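# The constraint cones for which Gauvin's theorem on bounded Lagrange multipliers holds in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth cone-constrained vector optimization problems, Durea, Dutta and Tammer proved that the dual Mangasarian–Fromovitz condition makes the sets of Lagrange multipliers bounded, provided that the constraint cone is dually compact and the dual unit ball is weak* sequentially compact. We determine, in every Banach space, all closed convex cones for which this conclusion holds. They are the cones that are finite dimensional modulo their lineality space and the *separably dually compact* cones introduced here. The latter property is weaker than dual compactness in general, and equivalent to it in separable or reflexive spaces. For a fixed smooth constraint, we also find a necessary and sufficient condition for the multiplier sets of all differentiable objectives to be bounded.

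*Keywords:* Lagrange multipliers; Vector optimization; Mangasarian–Fromovitz conditions; Dually compact cones; Separable quotients

## 1. Introduction

The Lagrange multiplier rule turns a constrained minimum into a stationary point of an auxiliary function. A constraint qualification is needed to keep the objective present in that function, and one of the most widely used is due to Mangasarian and Fromovitz [13]. For a smooth program in $\mathbb R^n$ with constraints $g_i(x)\le 0$ and $h_j(x)=0$, its dual form at a feasible point $\bar x$ reads
$$\sum_i\lambda_i\nabla g_i(\bar x)+\sum_j\mu_j\nabla h_j(\bar x)=0,\quad \lambda_i\ge0,\quad \lambda_ig_i(\bar x)=0\quad\Longrightarrow\quad \lambda=0,\ \mu=0.$$
Gauvin [9] discovered that, at a local minimum, this condition holds exactly when the set of multipliers is nonempty and bounded. Dutta and Lalitha [7] studied the corresponding question for vector objectives.

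Let us now pass to a constraint $g(x)\in-Q$, where $Q$ is a closed convex cone in a Banach space $Z$. Here the dual condition, denoted by $(RC)$, and its primal counterpart, Robinson's condition [19], are no longer equivalent. Zowe and Kurcyusz [22] showed that Robinson's condition gives a nonempty bounded set of multipliers, and that such a set in turn gives $(RC)$. Pomerol [18] studied the relation between boundedness and generalized Slater conditions.

The gap between the two conditions closes under additional assumptions, for instance when $Z$ is finite dimensional or $Q$ has interior points [3]. Durea, Dutta and Tammer [6, Theorem 3.1] proved that $(RC)$ implies boundedness if $Q$ is dually compact in the sense of [16] and the unit ball of $Z^*$ is $w^*$-sequentially compact. Related hypotheses are the compactly epi-Lipschitzian property [5] and the weaker sequential normal compactness [8,15]. More recent estimates under metric subregularity [14] bound one suitably chosen multiplier rather than the whole set. All these assumptions on the cone are sufficient ones, and we know of no earlier description of the cones for which $(RC)$ implies boundedness.

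The aim of this paper is to give that description. Our main result, Theorem 3.1, holds in every Banach space:

> *$(RC)$ implies the boundedness of the multiplier sets for all smooth problems with constraint cone $Q$ if and only if $Q$ is separably dually compact or finite dimensional modulo its lineality space.*

For every other cone there is a linear counterexample. When the ordering cone is proper and has interior points, the full form of Gauvin's theorem, including the existence of multipliers, holds exactly for the separably dually compact cones (Corollary 3.1). The new property reduces to dual compactness in separable and in reflexive spaces. It is strictly weaker in general. We also treat a fixed constraint with an arbitrary cone (Theorems 3.2 and 3.3). There we test a constraint qualification against all objectives, an idea that comes from Gould and Tolle [10] and was used for uniqueness of multipliers by Wachsmuth [21].

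The paper is organized as follows. Section 2 introduces the classes of cones, and Section 3 contains the results for smooth data. Section 4 deals with pseudo-Lipschitz set-valued objectives. In Section 5 we apply the main theorem to equality constraints, where it leads to the separable quotient problem.

## 2. Preliminaries

All spaces are real Banach spaces and all operators are bounded and linear. The closed unit ball of $Z$ is $U_Z$. We write $S^\perp$ for the annihilator of $S\subset Z$ and $H_\perp$ for the pre-annihilator of $H\subset Z^*$. The dual cone of $Q$ is $Q^*=\{z^*\mid z^*(q)\ge0\ \forall q\in Q\}$, so that $Q^\perp=Q^*\cap(-Q^*)$.

Let $K\subset Y$ and $Q\subset Z$ be closed convex cones, let $f:X\to Y$ and $g:X\to Z$, and consider
$$(\mathcal P)\qquad \min f(x)\quad\text{such that } g(x)\in-Q.$$
Let $M$ be the feasible set and $\bar x\in M$. We use the following assumptions.

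- $(A_K)$ $\operatorname{int}K\ne\emptyset$ and $K\neq Y$.
- $(A_f)$ $f$ is Fréchet differentiable at $\bar x$.
- $(A_g)$ $g$ is continuously Fréchet differentiable on $X$.

Under $(A_K)$, the point $\bar x$ is a *weak minimum* if $f(x)-f(\bar x)\notin-\operatorname{int}K$ for all $x\in M$. Put
$$A:=\nabla g(\bar x),\qquad Q_{\bar x}:=\operatorname{cl}(Q+\mathbb Rg(\bar x)),\qquad N:=Q_{\bar x}^*=\{z^*\in Q^*\mid z^*(g(\bar x))=0\}.$$
The set of Lagrange multipliers associated with $y^*\in K^*$ is
$$L_{y^*}:=\{z^*\in N\mid y^*\circ\nabla f(\bar x)+A^*z^*=0\}.$$
The regularity condition and Robinson's condition are
$$(RC)\quad N\cap\ker A^*=\{0\},\qquad\qquad (R)\quad A(X)+Q_{\bar x}=Z.$$
Condition $(R)$ is equivalent to $0\in\operatorname{int}(g(\bar x)+A(X)+Q)$. Under $(A_g)$ it yields the formula
$$T_B(M,\bar x)=\{u\in X\mid Au\in-Q_{\bar x}\}\tag{1}$$
for the Bouligand tangent cone [3, Proposition 2.95 and Corollary 2.91]. Since $L_{y^*}+(N\cap\ker A^*)\subset L_{y^*}$, condition $(RC)$ holds whenever some $L_{y^*}$ is nonempty and bounded.

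**Remark 2.1.** In [6], $L_{y^*}$ and $(RC)$ are defined with $Q^*$ in place of $N$. That version is obtained from ours by replacing $g$ with $g-g(\bar x)$. Incomplete spaces are also allowed in [6]. Boundedness depends only on $A^*$ and the dual cone, and these do not change under completion, so our sufficient conditions for boundedness cover that setting too.

For a $w^*$-closed convex cone $C\subset Z^*$, consider the property
$$\text{there is a finite set }P\subset Z\text{ with }\ \|z^*\|\le\max_{p\in P}z^*(p)\ \text{ for all }z^*\in C.\tag{2}$$
The cone $Q$ is *dually compact* if $Q^*$ satisfies (2), see [6,16]. It is *sequentially normally compact* (SNC) if $Q^*$ contains no $w^*$-null sequence of unit vectors.

**Definition 2.1.** The cone $Q$ is *separably dually compact* if $Q^*\cap H$ satisfies (2) for every $w^*$-closed subspace $H\subset Z^*$ for which there is a sequence $(u_n)\subset Z$ with
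$$Q^*\cap H\cap\{u_n\mid n\in\mathbb N\}^\perp=\{0\}.\tag{3}$$

In primal terms, (3) says that the image of $Q$ in $Z/H_\perp$ becomes dense after adding a separable subspace. The definition asks that the closure of this image be dually compact in every such quotient.

**Definition 2.2.** The cone $Q$ is *essentially finite dimensional* if $(Q-Q)/(Q\cap(-Q))$ is finite dimensional.

The spaces $(Q-Q)/(Q\cap(-Q))$ and $(Q^*-Q^*)/Q^\perp$ are in separating duality. Hence it is equivalent to require that the second one be finite dimensional. An example is $\mathbb R^m_+\times\{0\}\subset\mathbb R^m\times W$ for any Banach space $W$.

**Lemma 2.1.** *Let $C\subset Z^*$ be a $w^*$-closed convex cone.*

(a) *$C$ fails (2) if and only if, for every finite $P\subset Z$ and every $\varepsilon>0$, there is a unit vector $z^*\in C$ with $|z^*(p)|<\varepsilon$ for all $p\in P$.*

(b) *If $C\cap\{u_n\mid n\in\mathbb N\}^\perp=\{0\}$, then $C$ fails (2) if and only if it contains a $w^*$-null sequence of unit vectors.*

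**Proof.** (a) If there is no such vector for some $P$ and $\varepsilon$, then (2) holds with the set $\varepsilon^{-1}(P\cup(-P))$. The converse is clear.

(b) If (2) fails, choose unit vectors $z_k^*\in C$ with $|z_k^*(u_n)|<1/k$ for $n\le k$. Every $w^*$-cluster point of $(z_k^*)$ lies in $C$ and annihilates all $u_n$, so it is $0$. By the $w^*$-compactness of $U_{Z^*}$, the sequence is $w^*$-null. The converse follows from (a). □

Recall that $Z$ is *weakly Lindelöf determined* (WLD) if there is a set $\Gamma\subset Z$ with dense linear span such that each $z^*\in Z^*$ is nonzero at only countably many points of $\Gamma$. This class contains the separable spaces, the reflexive spaces and all closed subspaces of weakly compactly generated spaces [11, Chapters 5 and 6].

**Proposition 2.1.** *Every dually compact cone is SNC, and every SNC cone is separably dually compact. The three properties coincide if $Z$ is WLD, or if $E+Q$ is dense for some separable subspace $E\subset Z$.*

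**Proof.** The two implications follow from Lemma 2.1. If $E+Q$ is dense, then (3) holds with $H=Z^*$ and a dense sequence in $E$, so separable dual compactness gives dual compactness.

Suppose that $Z$ is WLD and $Q$ is not dually compact. Using Lemma 2.1(a), choose inductively unit vectors $z_k^*\in Q^*$ and enumerations $(\gamma_{k,j})_j$, possibly with repetitions, of the sets $\{\gamma\in\Gamma\mid z_k^*(\gamma)\ne0\}$, so that $|z_k^*(\gamma_{i,j})|<1/k$ for $i,j<k$. Then $z_k^*(\gamma)\to0$ for all $\gamma\in\Gamma$, so $(z_k^*)$ is $w^*$-null.

Let $(u_n)$ enumerate $\Gamma_0=\{\gamma_{i,j}\mid i,j\in\mathbb N\}$ and put $H=(\Gamma\setminus\Gamma_0)^\perp$. Then (3) holds and $z_k^*\in Q^*\cap H$ for all $k$. Thus $Q$ is not separably dually compact. □

The comparison between the first two properties is known [8], and the next example is of a known type (see [8,15]).

**Example 2.1.** Let $Z$ be the space of continuous functions on $[0,\omega_1]$ vanishing at $\omega_1$, and let $Q$ be its positive cone. Countably many elements of $Z$ always vanish outside a common interval $[0,\alpha]$ with $\alpha<\omega_1$. Hence every finite subset of $Z$ is annihilated by a point evaluation of norm one, and $Q$ is not dually compact.

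Given unit vectors $z_n^*\in Q^*$, choose a countable subset of $U_Z$ that norms all of them. It is dominated by the indicator $u\in Z$ of some $[0,\alpha]$, so $z_n^*(u)=1$ for all $n$. Thus $Q$ is SNC, and in particular separably dually compact.

**Example 2.2.** For $Q=\{0\}$, a subspace $H$ admits a sequence with (3) exactly when $Z/H_\perp$ is separable. Moreover, $H$ satisfies (2) exactly when it is finite dimensional. Therefore $\{0\}$ is separably dually compact if and only if $Z$ has no infinite dimensional separable quotient.

## 3. The case of smooth data

We begin with the standard dual form of Robinson's condition.

**Lemma 3.1.** *For an operator $A:X\to Z$, one has $A(X)+Q=Z$ if and only if there is $\kappa>0$ such that*
$$\|z^*\|\le\kappa\|A^*z^*\|\qquad\text{for all }z^*\in Q^*.\tag{4}$$

**Proof.** Suppose $A(X)+Q=Z$ and put $S=\{z^*\in Q^*\mid\|A^*z^*\|\le1\}$. For $z^*\in S$, $x\in X$ and $q\in Q$ we have $z^*(Ax+q)\ge-\|x\|$. Applying this to $z$ and $-z$ shows that $S$ is pointwise bounded. So $S$ is bounded, which gives (4).

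Conversely, (4) and separation give $U_Z\subset\operatorname{cl}(\kappa A(U_X)+Q)$. For $r_0\in U_Z$ we can therefore write successively $r_{n-1}=Ax_n+q_n+r_n$, with $\|x_n\|\le2^{1-n}\kappa$, $q_n\in Q$ and $\|r_n\|\le2^{-n}$. Then $r_0-A\sum_nx_n=\sum_nq_n\in Q$. □

The next proposition explains the role of Definition 2.1. For $Q=\{0\}$ it reduces to a known consequence of the Saxon–Wilansky theorem [20]: a Banach space has an infinite dimensional separable quotient if and only if it contains a proper dense operator range (see [1, Theorem 2.4]). The selection of a subsequence in the proof is in the spirit of [12].

**Proposition 3.1.** *The cone $Q$ is separably dually compact if and only if every operator $A$ from a Banach space into $Z$ with $Q^*\cap\ker A^*=\{0\}$ satisfies (4) for some $\kappa$.*

**Proof.** Suppose first that $Q$ is not separably dually compact. By Lemma 2.1 there are $H$ and $(u_n)$ satisfying (3), and a $w^*$-null sequence of unit vectors $z_k^*\in Q^*\cap H$. After rescaling, $\|u_n\|\le2^{-n}$. On $X=H_\perp\times\ell_1$ with the sum norm, define
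$$A(w,\alpha)=w+\sum_n\alpha_nu_n.$$
Then $\ker A^*=H\cap\{u_n\mid n\in\mathbb N\}^\perp$, which meets $Q^*$ only at $0$. On the other hand, $\|A^*z_k^*\|=\sup_n|z_k^*(u_n)|\to0$, so (4) fails.

Conversely, suppose that $Q^*\cap\ker A^*=\{0\}$ and that (4) fails for every $\kappa$. Choose unit vectors $v_k^*\in Q^*$ with $\|A^*v_k^*\|\to0$. All their $w^*$-cluster points lie in $Q^*\cap\ker A^*$, so $(v_k^*)$ is $w^*$-null. In particular it has no norm convergent subsequence, and hence
$$\delta(F):=\liminf_k d(v_k^*,F)>0$$
for every finite dimensional subspace $F\subset Z^*$.

We construct a subsequence $z_n^*=v_{k_n}^*$, vectors $u_n\in Z$ and functionals $x_n^*\in X^*$ such that
$$z_n^*(u_n)=1,\qquad z_i^*(u_n)=0\quad(i<n),\qquad x_n^*=A^*z_n^*-\sum_{i<n}z_n^*(u_i)x_i^*,\qquad\|u_n\|\,\|x_n^*\|\le2^{-n}.$$
Assume that the terms with index less than $n$ have been chosen. Put $F=\operatorname{span}\{z_i^*\mid i<n\}$ and $\delta=\delta(F)$. As $k\to\infty$, the functional $A^*v_k^*-\sum_{i<n}v_k^*(u_i)x_i^*$ tends to $0$ in norm. Choose $k_n$, larger than the preceding indices, so that its norm is at most $2^{-n}\delta/2$ and $d(v_{k_n}^*,F)>\delta/2$. This defines $z_n^*$ and $x_n^*$.

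The distance $d(z_n^*,F)$ equals the norm of the restriction of $z_n^*$ to $F_\perp$. So there is $u_n\in F_\perp$ with $z_n^*(u_n)=1$ and $\|u_n\|<2/\delta$. This completes the induction.

Now define the operator $Bx=Ax-\sum_nx_n^*(x)u_n$ and put $H=\ker B^*$. We have
$$B^*z^*=A^*z^*-\sum_nz^*(u_n)x_n^*.$$
Thus $H\cap\{u_n\mid n\in\mathbb N\}^\perp\subset\ker A^*$, and (3) holds. Moreover,
$$B^*z_m^*=A^*z_m^*-\sum_{n<m}z_m^*(u_n)x_n^*-x_m^*=0.$$
So $Q^*\cap H$ contains the $w^*$-null sequence of unit vectors $(z_m^*)$, and $Q$ is not separably dually compact. □

The failure of (4) does not by itself produce an unbounded set of multipliers. For example, when $Q=\{0\}$, condition $(RC)$ makes the multiplier unique. We now show that essentially finite dimensional cones are the only exception of this kind.

We shall use the following observation, which is the usual device for constructing quasi-relative interior points (cf. [4]).

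$(*)$ *If $S\subset Q^*\setminus Q^\perp$ is a countable union of $w^*$-compact sets, then there is $e\in Q$ with $z^*(e)>0$ for all $z^*\in S$.*

Indeed, the $w^*$-open sets $\{z^*\mid z^*(q)>0\}$, with $q\in Q\cap U_Z$, cover $S$. Countably many of them, given by $q_1,q_2,\dots$, suffice, and we take $e=\sum_i2^{-i}q_i$.

**Proposition 3.2.** *Suppose that $Q$ is neither separably dually compact nor essentially finite dimensional. Then there are a $w^*$-closed subspace $V\subset Z^*$ and $z_0^*\in Q^*$ such that $V\cap Q^*=\{0\}$ and $(z_0^*+V)\cap Q^*$ is unbounded.*

**Proof.** Take $H$ and $(u_n)$ satisfying (3), with $\|u_n\|\le2^{-n}$, and a $w^*$-null sequence of unit vectors $z_k^*\in Q^*\cap H$. Put $H_0=H\cap Q^\perp$.

*Case 1: $H_0$ is finite dimensional.* Choose a basis $l_1^*,\dots,l_r^*$ of $H_0$ and vectors $p_j\in Z$ with $l_i^*(p_j)=\delta_{ij}$. Put
$$H_1=H\cap\{p_1,\dots,p_r\}^\perp,\qquad w_k^*=z_k^*-\sum_{i=1}^rz_k^*(p_i)l_i^*.$$
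Then $H_1\cap Q^\perp=\{0\}$ and $w_k^*\in Q^*\cap H_1$. The sequence $(w_k^*)$ is $w^*$-null and $\|w_k^*\|\to1$.

By (3), the set $(Q^*\cap H_1)\setminus\{0\}$ is the union of the $w^*$-compact sets
$$\{z^*\in Q^*\cap H_1\mid\|z^*\|\le m,\ |z^*(u_n)|\ge1/m\},\qquad m,n\in\mathbb N.$$
By $(*)$, some $e\in Q$ is strictly positive on it. Hence $V=H_1\cap\{e\}^\perp$ meets $Q^*$ only at $0$.

For large $k$, the functionals $w_k^*/w_k^*(e)$ are defined and belong to $Q^*$, and their differences belong to $V$. Their norms tend to infinity because $w_k^*(e)\to0$. Any one of them can be taken as $z_0^*$.

*Case 2: $H_0$ is infinite dimensional.* Since $H_0\subset Q^*\cap H$, relation (3) gives
$$H_0\cap\{u_n\mid n\in\mathbb N\}^\perp=\{0\}.\tag{5}$$
The space $(Q^*-Q^*)/Q^\perp$ is infinite dimensional, so no subspace of finite codimension in $Q^*-Q^*$ is contained in $Q^\perp$. We can therefore choose inductively $d_n^*\in Q^*-Q^*$ and $q_n\in Q$ with
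$$d_n^*(q_i)=0\quad(i<n),\qquad d_n^*(q_n)\ne0.$$
After rescaling, $d_n^*=a_n^*-b_n^*$ with $a_n^*,b_n^*\in Q^*$ and $\|a_n^*\|+\|b_n^*\|\le2^{-n}$. Define
$$Tz^*=\sum_nz^*(u_n)d_n^*.$$
This operator has norm at most $1/3$, and it is the adjoint of $z\mapsto\sum_nd_n^*(z)u_n$.

The set $D=\{\sum_n\alpha_nd_n^*\mid|\alpha_n|\le1\ \forall n\}$ is norm compact. The set $(D\cap Q^*)\setminus Q^\perp$ is relatively open in the compact metric space $D\cap Q^*$, so it is a countable union of compact sets. By $(*)$, some $e\in Q$ is strictly positive on it. Since $Tz^*\in\|z^*\|D$, we obtain
$$Tz^*\in Q^*,\quad(Tz^*)(e)=0\quad\Longrightarrow\quad Tz^*\in Q^\perp.\tag{6}$$
Put
$$V=\{z^*\in Z^*\mid z^*-Tz^*\in H_0,\ z^*(e)=0\}.$$
This subspace is $w^*$-closed. It is infinite dimensional because $I-T$ is invertible.

Let $v^*\in V\cap Q^*$. Since $v^*-Tv^*\in Q^\perp$, we have $Tv^*\in Q^*$ and $(Tv^*)(e)=v^*(e)=0$. By (6), $Tv^*$ vanishes on $Q$. Evaluating it successively at $q_1,q_2,\dots$ gives $v^*(u_n)=0$ for all $n$. Then $Tv^*=0$, so $v^*\in H_0$, and (5) gives $v^*=0$.

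Finally, put $z_0^*=\sum_n(a_n^*+b_n^*)\in Q^*$. For each $m$, choose $v_m^*\in V$ of norm $2^m$ that vanishes at $u_1,\dots,u_m$. Then $|v_m^*(u_n)|\le1$ for all $n$, and therefore
$$z_0^*+v_m^*=(v_m^*-Tv_m^*)+\sum_n\Big[\big(1+v_m^*(u_n)\big)a_n^*+\big(1-v_m^*(u_n)\big)b_n^*\Big]\in Q^*.$$
Thus $(z_0^*+V)\cap Q^*$ is unbounded. □

We can now prove the main result. Under $(A_K)$ we fix $k\in\operatorname{int}K$. Note that $K\cap(-\operatorname{int}K)=\emptyset$ and that $y^*(k)>0$ for all $y^*\in K^*\setminus\{0\}$.

**Theorem 3.1.** *Assume $(A_K)$, and let $Q$ be a closed convex cone in a Banach space $Z$. The following assertions are equivalent:*

(i) *for every Banach space $X$, every problem $(\mathcal P)$ and every $\bar x\in M$ at which $(A_f)$, $(A_g)$ and $(RC)$ hold, all the sets $L_{y^*}$, $y^*\in K^*$, are bounded;*

(ii) *$Q$ is separably dually compact or essentially finite dimensional.*

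*The implication* (ii)⇒(i) *does not require $(A_K)$. If* (ii) *fails, there is a problem with linear $f$ and $g$, and a weak minimum satisfying $(RC)$, at which $L_{y^*}$ is unbounded for every $y^*\in K^*\setminus\{0\}$.*

**Proof.** Let $Q$ be separably dually compact. Then so is $Q_{\bar x}$, because $N\cap H=Q^*\cap(H\cap\{g(\bar x)\}^\perp)$ for every $H$. Proposition 3.1, applied to $Q_{\bar x}$, gives $\kappa$ such that
$$\|z^*\|\le\kappa\|A^*z^*\|\le\kappa\|\nabla f(\bar x)\|\,\|y^*\|\qquad\text{for all }y^*\in K^*,\ z^*\in L_{y^*}.$$

Let $Q$ be essentially finite dimensional, and put $V=\ker A^*\cap(Q^*-Q^*)$. Since $Q^\perp\subset N$, condition $(RC)$ gives $V\cap Q^\perp=\{0\}$. Hence $V$ is finite dimensional. A nonempty $L_{y^*}$ is a closed convex subset of a translate of $V$. If it were unbounded, it would contain a half-line, whose direction would be a nonzero element of $N\cap\ker A^*$. This contradicts $(RC)$.

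Suppose now that (ii) fails, and take $V$ and $z_0^*$ from Proposition 3.2. Let $X=V_\perp$, let $g$ be the inclusion of $X$ into $Z$, and put $f(x)=-z_0^*(x)k$ and $\bar x=0$. Then $f(M)\subset K$, so $\bar x$ is a weak minimum. We have $N=Q^*$ and $\ker A^*=V$, so $(RC)$ holds. For $y^*\in K^*\setminus\{0\}$, the set
$$L_{y^*}=y^*(k)\big((z_0^*+V)\cap Q^*\big)$$
is unbounded. □

For a cone outside the class in Theorem 3.1, one needs a stronger condition than $(RC)$. The next theorem gives the exact one.

**Theorem 3.2.** *Assume $(A_K)$ and $(A_g)$, and fix $g$ and $\bar x\in M$. The following assertions are equivalent:*

(i) *for every $f$ satisfying $(A_f)$, all the sets $L_{y^*}$, $y^*\in K^*$, are bounded;*

(ii) *there is $\kappa>0$ such that $\|z_1^*\|\le\kappa\|z_2^*\|$ whenever $z_1^*,z_2^*\in N$ and $A^*z_1^*=A^*z_2^*$;*

(iii) *there is $\kappa>0$ such that, for all $z\in U_Z$ and $\varepsilon>0$, some $u\in X$ satisfies*
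$$d(Au-z,Q_{\bar x})<\varepsilon,\qquad d(-Au,Q_{\bar x})<\kappa+\varepsilon.$$

*The admissible constants in* (ii) *and* (iii) *are the same.*

**Proof.** For $z_0^*\in N$, put $\Lambda(z_0^*)=\{z^*\in N\mid A^*z^*=A^*z_0^*\}$. The objective
$$f(x)=-z_0^*(g(x))\,k\tag{7}$$
has $\bar x$ as a weak minimum, and $L_{y^*}=y^*(k)\Lambda(z_0^*)$ for $y^*\in K^*\setminus\{0\}$. Thus (i) implies that every $\Lambda(z_0^*)$ is bounded.

We show that this boundedness implies (ii). If (ii) fails, there are $a_n^*,b_n^*\in N$ with $A^*a_n^*=A^*b_n^*$, $\|a_n^*\|=2^n$ and $\|b_n^*\|\le2^{-n}$. For $z_0^*=\sum_nb_n^*$, the set $\Lambda(z_0^*)$ contains the unbounded sequence $(z_0^*-b_n^*+a_n^*)$, a contradiction. The implication (ii)⇒(i) is immediate.

Assume (iii), and let $z_1^*,z_2^*$ be as in (ii). For $z$, $\varepsilon$ and $u$ as in (iii),
$$z_1^*(z)\le z_1^*(Au)+\varepsilon\|z_1^*\|=z_2^*(Au)+\varepsilon\|z_1^*\|\le(\kappa+\varepsilon)\|z_2^*\|+\varepsilon\|z_1^*\|.$$
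Letting $\varepsilon\to0$ and taking the supremum over $z$ gives (ii).

Assume (ii), and consider the convex set
$$C=\{(Au-q_1,\ b-Au-q_2)\mid u\in X,\ q_1,q_2\in Q_{\bar x},\ b\in\kappa U_Z\}.$$
To obtain (iii) it suffices to show that $(z,0)\in\operatorname{cl}C$ for every $z\in U_Z$. Otherwise there is a pair $(z_1^*,z_2^*)$ whose supremum over $C$ is smaller than $z_1^*(z)$. Finiteness of this supremum forces $z_1^*,z_2^*\in N$ and $A^*z_1^*=A^*z_2^*$, and the supremum then equals $\kappa\|z_2^*\|$. Hence $\|z_1^*\|>\kappa\|z_2^*\|$, which contradicts (ii). □

**Remark 3.1.** Condition (iii) lies strictly between $(R)$ and $(RC)$. If $Q=\{0\}$ and $A$ has a proper dense range, then (iii) holds and $(R)$ fails. If $Q$ is the positive cone of $\ell_2$, $X=\mathbb R$, $g(x)=x(2^{-n})_n$ and $\bar x=0$, then $(RC)$ holds. In this case (iii) fails, since $\{z^*\ge0\mid\sum_n2^{-n}z_n^*=1\}$ is unbounded.

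We turn to the existence of multipliers, starting with a standard lemma.

**Lemma 3.2.** *Assume $(A_g)$ and $(R)$. Every $x^*\in X^*$ that is nonpositive on $T_B(M,\bar x)$ belongs to $A^*(N)$.*

**Proof.** By Lemma 3.1, for $r>0$ the set $A^*(N)\cap rU_{X^*}$ equals $A^*(N\cap\kappa rU_{Z^*})\cap rU_{X^*}$, so it is $w^*$-compact. By the Krein–Šmulian theorem, $A^*(N)$ is $w^*$-closed. By (1), its polar cone in $X$ is $T_B(M,\bar x)$. The bipolar theorem completes the proof. □

In the following theorem, sufficiency is the vector form of the Zowe–Kurcyusz theorem [22]. The point is necessity, which holds without any assumption on $Q$ or on the range of $A$.

**Theorem 3.3.** *Assume $(A_K)$ and $(A_g)$, and fix $g$ and $\bar x\in M$. Then $(R)$ holds if and only if, for every $f$ that satisfies $(A_f)$ and has $\bar x$ as a weak minimum, there is $y^*\in K^*\setminus\{0\}$ such that $L_{y^*}$ is nonempty and bounded. If $g$ is affine, it suffices to consider affine $f$.*

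**Proof.** Assume $(R)$. At a weak minimum, the first order expansion of $f$ at $\bar x$ shows that $\nabla f(\bar x)(T_B(M,\bar x))$ does not meet $-\operatorname{int}K$ (see [6, Proposition 3.1]). This cone is convex by (1). Separation gives $y^*\in K^*\setminus\{0\}$ with $y^*\circ\nabla f(\bar x)\ge0$ on $T_B(M,\bar x)$. Then $L_{y^*}$ is nonempty by Lemma 3.2 and bounded by Lemma 3.1.

For the converse, the objectives (7) show that every $\Lambda(z_0^*)$ is bounded. By the proof of Theorem 3.2, assertion (ii) of that theorem holds with some $\kappa$.

We claim that $A^*(N)$ is norm closed. Let $c$ belong to its closure. For $t>0$, put
$$\eta(t)=\sup\Big(\{0\}\cup\Big\{\frac{c(x-\bar x)}{\|x-\bar x\|}\ \Big|\ x\in M,\ 0<\|x-\bar x\|\le t\Big\}\Big).$$
This function is nondecreasing and bounded by $\|c\|$. For $z^*\in N$ and $x\in M$ we have
$$0\ge z^*(g(x))=(A^*z^*)(x-\bar x)+o(\|x-\bar x\|).$$
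Hence $\lim_{t\downarrow0}\eta(t)\le\|c-A^*z^*\|$ for every $z^*\in N$, and so this limit is $0$. If $g$ is affine, there is no remainder term and $\eta\equiv0$.

The function
$$\varphi(x)=-c(x-\bar x)+\int_0^{2\|x-\bar x\|}\eta(t)\,dt$$
is Fréchet differentiable at $\bar x$, with derivative $-c$. The integral is at least $\|x-\bar x\|\,\eta(\|x-\bar x\|)$, so $\varphi\ge0=\varphi(\bar x)$ on $M$. Thus $\bar x$ is a weak minimum for $f=\varphi k$. The hypothesis gives $y^*\in K^*\setminus\{0\}$ with $y^*(k)c\in A^*(N)$, and the claim follows.

The complete metric space $A^*(N)$ is the union of the closed sets $D_n=A^*(N\cap nU_{Z^*})$. By Baire's theorem there are $n$, $z_0^*\in N$ and $\varepsilon>0$ with
$$A^*(N)\cap(A^*z_0^*+\varepsilon U_{X^*})\subset D_n.$$
If $z^*\in N$ and $\|A^*z^*\|\le\varepsilon$, then $A^*(z_0^*+z^*)\in D_n$. Theorem 3.2(ii) gives $\|z_0^*+z^*\|\le\kappa n$, so $\|z^*\|\le\kappa n+\|z_0^*\|$. By homogeneity, an estimate of the form (4) holds on $N$. Lemma 3.1 now gives $(R)$. □

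The conclusions concerning the cone are collected in the following corollary.

**Corollary 3.1.** *Assume $(A_K)$, and consider all problems $(\mathcal P)$ with the given cone $Q$ that satisfy $(A_f)$ and $(A_g)$.*

(a) *The equivalence "$(RC)$ holds if and only if $L_{y^*}$ is nonempty and bounded for some $y^*\in K^*\setminus\{0\}$" is valid at all weak minima of all these problems exactly when $Q$ is separably dually compact.*

(b) *Suppose that $Z$ is WLD, for instance separable or reflexive. Then the equivalence in* (a) *is valid exactly when $Q$ is dually compact. Moreover, $(RC)$ always implies the boundedness of the sets $L_{y^*}$ exactly when $Q$ is dually compact or essentially finite dimensional.*

**Proof.** If $Q$ is separably dually compact, then so is $Q_{\bar x}$. Hence $(RC)$ implies $(R)$ by Proposition 3.1 and Lemma 3.1, and Theorem 3.3 applies. The reverse implication was noted in Section 2.

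If $Q$ is not separably dually compact, Proposition 3.1 gives a linear $g$ for which $(RC)$ holds at $\bar x=0$ and $(R)$ fails. Theorem 3.3 then provides an objective violating the equivalence. This proves (a). Part (b) follows from (a), Theorem 3.1 and Proposition 2.1. □

## 4. The case of nonsmooth data

We keep the smooth constraint and replace $f$ by a set-valued map $F:X\rightrightarrows Y$. In this section $K\ne\{0\}$ is pointed and may have empty interior. A pair $(\bar x,\bar y)\in\operatorname{Gr}F$ with $\bar x\in M$ is a *Pareto minimum* if $(F(M)-\bar y)\cap(-K)=\{0\}$.

We use the limiting normal cone $N(S,\cdot)$ and the mixed and normal coderivatives $D_M^*$ and $D_N^*$ of [15]. The two coderivatives contain the Fréchet coderivative, and all three coincide when $F$ is $N$-regular. Put
$$L^F_{y^*}=\{z^*\in Q_{\bar x}^*\mid-A^*z^*\in D_M^*F(\bar x,\bar y)(y^*)\}.$$

We need two known facts about a map $F$ that is pseudo-Lipschitz at $(\bar x,\bar y)$ with constant $\ell$. First, by [15, Theorem 1.44],
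$$\|x^*\|\le\ell\|y^*\|\qquad\text{for all }x^*\in D_M^*F(\bar x,\bar y)(y^*).\tag{8}$$
Second, suppose that $X$ and $Y$ are Asplund, $K$ is dually compact, $F$ has closed graph, and $(\bar x,\bar y)$ is a Pareto minimum of $F$ on a closed set $S$. Then, by [16, Corollary 4.1] (see also [6, Theorem 4.1]),
$$0\in D_N^*F(\bar x,\bar y)(y^*)+N(S,\bar x)\qquad\text{for some }y^*\in K^*,\ \|y^*\|=1.\tag{9}$$

The next result extends [6, Theorem 4.3], where all three spaces are reflexive and $Q$ is dually compact. It also shows that, for Lipschitz objectives, the essentially finite dimensional cones are no longer an exception.

**Theorem 4.1.** (a) *Let $Q$ be separably dually compact, and assume $(A_g)$ and $(RC)$. Then there is $\kappa$ such that $\|z^*\|\le\kappa\ell\|y^*\|$ for all $z^*\in L^F_{y^*}$, whenever $F$ is pseudo-Lipschitz at $(\bar x,\bar y)$ with constant $\ell$.*

(b) *In the setting of* (a)*, suppose also that $X$ and $Y$ are Asplund, $K$ is dually compact, $F$ has closed graph and is $N$-regular at $(\bar x,\bar y)$, and $(\bar x,\bar y)$ is a Pareto minimum. Then $L^F_{y^*}$ is nonempty for some $y^*\in K^*$ with $\|y^*\|=1$.*

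(c) *If $Q$ is not separably dually compact, there is a problem with linear $g$ and a single-valued Lipschitz objective, and a Pareto minimum satisfying $(RC)$, at which $L^F_{y^*}$ is unbounded for some $y^*\in K^*$.*

**Proof.** Part (a) follows from (8) and Proposition 3.1, applied to $Q_{\bar x}$.

(b) By (9) and $N$-regularity, it suffices to prove that $N(M,\bar x)\subset A^*(Q_{\bar x}^*)$. Condition $(R)$ holds by Proposition 3.1 and Lemma 3.1. The Robinson–Ursescu theorem gives $\delta>0$ with $\delta U_Z\subset g(\bar x)+A(U_X)+Q$. Hence
$$\delta\|z^*\|\le\|A^*z^*\|-z^*(g(\bar x))\qquad\text{for all }z^*\in Q^*.$$
If $x\in M$ satisfies $\|\nabla g(x)-A\|+\|g(x)-g(\bar x)\|\le\delta/2$, it follows that
$$\delta\|z^*\|\le2\|\nabla g(x)^*z^*\|\qquad\text{for all }z^*\in Q_x^*.\tag{10}$$
In particular, $(R)$ holds at every such $x$.

Let $x^*\in N(M,\bar x)$ be the $w^*$-limit of Fréchet normals $x_n^*$ to $M$ at points $x_n\to\bar x$. Each $x_n^*$ is nonpositive on $T_B(M,x_n)$. By Lemma 3.2, for large $n$ we have $x_n^*=\nabla g(x_n)^*z_n^*$ with $z_n^*\in Q_{x_n}^*$. The sequence $(z_n^*)$ is bounded by (10). Therefore $z_n^*(g(\bar x))\to0$ and $\|A^*z_n^*-x_n^*\|\to0$. Any $w^*$-cluster point $z^*$ of $(z_n^*)$ then belongs to $Q_{\bar x}^*$ and satisfies $A^*z^*=x^*$.

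(c) By Proposition 3.1, choose an operator $g=A$ with $Q^*\cap\ker A^*=\{0\}$ for which (4) fails. Since $K$ is pointed, there are $k\in K$ and $y^*\in K^*$ with $y^*(k)=1$. Put $F(x)=\|x\|k$. Then $(0,0)$ is a Pareto minimum.

For $\|x^*\|\le1$ we have $x^*(x)-y^*(F(x))\le0$ for all $x$. So the Fréchet coderivative of $F$ at $(0,0)$, evaluated at $y^*$, contains $U_{X^*}$. Consequently $L^F_{y^*}$ contains the unbounded set $\{z^*\in Q^*\mid\|A^*z^*\|\le1\}$. □

## 5. Application

Consider the problem with mixed constraints
$$(\mathcal P')\qquad\min f(x)\quad\text{such that }g(x)\in-Q,\ h(x)=0,$$
where $h:X\to W$ is continuously Fréchet differentiable. This is $(\mathcal P)$ for the map $(g,h)$ and the cone $Q\times\{0\}\subset Z\times W$, and we understand $(RC)$ and $L_{y^*}$ accordingly. In [6, Theorem 3.2], $W$ is finite dimensional and $\nabla h(\bar x)$ is surjective. We determine the spaces $W$ for which $(RC)$ alone gives boundedness.

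**Theorem 5.1.** *Assume $(A_K)$. Let $Q$ be SNC and not essentially finite dimensional, for example the positive cone of $C[0,1]$. Then $(RC)$ implies the boundedness of all the sets $L_{y^*}$, for all problems $(\mathcal P')$ satisfying $(A_f)$ and $(A_g)$, if and only if $W$ has no infinite dimensional separable quotient.*

**Proof.** The cone $Q\times\{0\}$ is not essentially finite dimensional. By Theorem 3.1, we have to decide when it is separably dually compact. Its dual cone is $Q^*\times W^*$.

Suppose that $W/W_0$ is separable and infinite dimensional. Take $(w_n)\subset W$ with dense image in $W/W_0$. Then $H=\{0\}\times W_0^\perp$ and $u_n=(0,w_n)$ satisfy (3), while $H\subset Q^*\times W^*$ fails (2). So $Q\times\{0\}$ is not separably dually compact.

Conversely, suppose that $Q\times\{0\}$ is not separably dually compact. Proposition 3.1 gives an operator $(A,B):X\to Z\times W$ whose adjoint vanishes on $Q^*\times W^*$ only at $0$. It also gives unit vectors $(z_n^*,p_n^*)\in Q^*\times W^*$ with $\|A^*z_n^*+B^*p_n^*\|\to0$. As in the proof of that proposition, this sequence is $w^*$-null.

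Since $Q$ is SNC, $\|z_n^*\|\to0$. Therefore $\|p_n^*\|$ stays away from $0$ while $\|B^*p_n^*\|\to0$. The operator $B^*$ is injective, so by Proposition 3.1 the cone $\{0\}\subset W$ is not separably dually compact. Example 2.2 completes the proof. □

**Corollary 5.1.** *Assume $(A_K)$, and let $Q$ be the positive cone of $C[0,1]$. The following assertions are equivalent:*

(i) *for every infinite dimensional Banach space $W$, some problem $(\mathcal P')$ satisfying $(A_f)$, $(A_g)$ and $(RC)$ has an unbounded set of multipliers;*

(ii) *every infinite dimensional Banach space has an infinite dimensional separable quotient.*

**Proof.** Apply Theorem 5.1 to each $W$. □

**Remark 5.1.** Assertion (ii) is the separable quotient problem. According to the recent preprint [17] (see also [2]), it holds if the continuum is real-valued measurable and fails under the continuum hypothesis. If $W$ is a counterexample, then $Q\times\{0\}$ satisfies Theorem 3.1(i). This cone is not essentially finite dimensional, and by the Josefson–Nissenzweig theorem it is not SNC. Granting [17], separable dual compactness therefore cannot be replaced by sequential normal compactness in Theorem 3.1 under the continuum hypothesis. None of our proofs depends on [17].

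## 6. Conclusions

For smooth problems in Banach spaces, we have identified the constraint cones for which $(RC)$ implies bounded multiplier sets. They are the separably dually compact cones and the essentially finite dimensional ones. This removes the assumption on the dual ball from [6, Theorem 3.1] and replaces dual compactness by a necessary and sufficient condition. For an arbitrary cone and a fixed constraint, under $(A_K)$, Theorem 3.2 gives the exact condition for boundedness for all differentiable objectives. When existence of multipliers is required as well, the exact condition is Robinson's.
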